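\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MK}{\mathcal{K}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MT}{\mathcal{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\db}{\bar\partial}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

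\title{On the number of measurements needed to remove the cone condition in the planar Dirichlet inverse obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares reconstruction of a Dirichlet obstacle from one Cauchy pair is stable when all competitors satisfy a uniform cone condition. We ask, in the plane, how many Cauchy pairs are needed when the competitors are arbitrary Lipschitz sets and the true obstacle is a Lipschitz Jordan domain. For the operator $-\Delta+1$ and an obstacle with a straight corner whose angle is an irrational multiple of $\pi$, no finite number is enough, with or without perimeter penalization: any finite set of its Cauchy pairs is reproduced exactly by a bounded nonnegative potential. For the Laplacian, three Cauchy pairs, two of which are computed from the first, give a logarithmic stability estimate for the states. Two pairs are not enough if the obstacle is smooth and one of the states has a nowhere vanishing normal derivative on its boundary.
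\end{abstract}

\section{Introduction}

Caubet, Dambrine and Dard\'e \cite{CDD} have studied two regularizations of the least-squares approach to the Dirichlet inverse obstacle problem: a uniform $\varepsilon$-cone condition and a penalization by the perimeter. Their existence and convergence results use one measurement and rely on the cone condition, which, as they point out, is hard to enforce numerically. It is much easier to add measurements to the misfit functional. This leads to two questions. Can finitely many measurements take the place of the cone condition? If so, how many are needed?

Let $\Omega\subset\R^2$ be a bounded, smooth, simply connected domain and let $K\subset\Omega$ be compact. We set $L=-\Delta+\kappa$ with $\kappa\in\{0,1\}$. The operator of \cite{CDD} corresponds to $\kappa=1$, and the Laplacian is discussed in \cite[Remark~2.3]{CDD}. The admissible domains are
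$$
\MA=\{A=\Omega\setminus\overline\omega,\ \omega\subset K\text{ nonempty, open and Lipschitz}\},
$$
and $\MA_\varepsilon$ is the subclass defined by the $\varepsilon$-cone property. Given a flux $g\in\HH^{-1/2}(\partial\Omega)$, the state $u_A^g$ solves
\begin{equation}\label{state}
\left\lbrace\begin{array}{rcll}
Lu&=&0&\text{in }A,\\
\partial_\nu u&=&g&\text{on }\partial\Omega,\\
u&=&0&\text{on }\partial\omega,
\end{array}\right.
\end{equation}
and is extended by zero to $\omega$. Throughout the article, the true obstacle $\omega^*$ is a Lipschitz Jordan domain whose closure lies in the interior of $K$. We write $A^*=\Omega\setminus\overline{\omega^*}$ and $u_*^g=u^g_{A^*}$. A finite family $\MF$ of fluxes defines the functionals
$$
\ML(A)=\frac12\sum_{g\in\MF}\int_{\partial\Omega}|u_A^g-u_*^g|^2,\qquad \ML_\eta(A)=\ML(A)+\eta\MP(A),
$$
where $\MP$ is the perimeter and $\eta\ge0$.

One nonzero flux identifies $\omega^*$ among Lipschitz obstacles with connected complement. Under uniform regularity bounds the stability is logarithmic \cite{ABRV}, and this cannot be improved \cite{DR}. For fixed $\varepsilon$, the compactness of $\MA_\varepsilon$ and the continuity result of \cite{CDD} show that the states converge whenever the misfit tends to zero. In the plane, a bound on the number of components also gives compactness \cite{Sverak}. The full class $\MA$ has no such property: obstacles made of many small discs approximate any absorbing medium $L+q$ with $q\ge0$ \cite{CM,BDM}. The issue is therefore whether $\MF$ distinguishes $\omega^*$ from such media.

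Penetrable media that cannot be distinguished from a homogeneous one have been constructed for finitely many scalar measurements in \cite{BCN,CHS}, and recently for the full far fields of finitely many incident waves in \cite{Corner}. Our problem compares a penetrable medium with an impenetrable one, and it has a sign constraint. Outside $\omega^*$ the true absorption is zero, so it can only be increased. Whether this constraint forces uniqueness turns out to depend on the operator.

Our main result is a lower bound for the operator of \cite{CDD}. Suppose that $\kappa=1$ and that $\omega^*$ has a straight corner whose angle is an irrational multiple of $\pi$, as almost every triangle does. Then, for \emph{every} finite family $\MF$, there is a bounded $q\ge0$ that gives exactly the same measurements as $\omega^*$ (Theorem~\ref{thm:corner}). Consequently $\ML_\eta$ has, for all $\eta\geq 0$, a minimizing sequence whose states converge to a wrong limit. A family of fluxes with dense span excludes this behavior, so the number of measurements needed is countably infinite.

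For the Laplacian the number is three. One measurement at constant voltage, together with two Cauchy pairs computed from it, gives a logarithmic stability estimate for the states on the whole of $\MA$ (Theorem~\ref{thm:three}). Its constant depends neither on the regularity nor on the topology of the competitor, and its rate is optimal up to a $\log\log$ factor. Two measurements fail for every smooth $\omega^*$ as soon as one state has a nowhere vanishing normal derivative on $\partial\omega^*$, for instance when it is positive (Theorem~\ref{thm:two}). We do not treat higher dimensions, nor smooth obstacles with $\kappa=1$ and three or more measurements.

\paragraph{Outline of the article}
Section~\ref{sec:setting} defines the stability property under study and relates it to absorbing media. Section~\ref{sec:lower} constructs these media and proves the two lower bounds. Section~\ref{sec:three} contains the estimate with three measurements.

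\section{Several measurements and no cone condition}\label{sec:setting}

\subsection{Stabilizing families}

A very small disc added to an obstacle hardly changes any measurement, so Hausdorff convergence cannot be expected in $\MA$. We only ask for the convergence of the states.

\begin{definition}
A family $\MF$ of fluxes, not all zero, is \emph{stabilizing} for $\omega^*$ if the following holds for every sequence $(A_n)$ in $\MA$: if $u_{A_n}^g\to u_*^g$ in $\LL^2(\partial\Omega)$ for all $g\in\MF$, then $u_{A_n}^g\to u_*^g$ in $\LL^2(\Omega)$ for all $g\in\MF$.
\end{definition}

We first check that countably many measurements suffice. The argument is that of localized potentials \cite{Gebauer}.

\begin{proposition}\label{prop:dense}
Let $\kappa=1$. If $\MF$ spans a dense subspace of $\HH^{-1/2}(\partial\Omega)$, then $\MF$ is stabilizing.
\end{proposition}

\begin{proof}
Let $(A_n)$ be as in the definition. By linearity and density, the traces of $u^g_{A_n}$ converge weakly in $\HH^{1/2}(\partial\Omega)$ to that of $u_*^g$ for every flux $g$. Let $u_0^g$ be the state without obstacle. Since $u_A^g$ is the orthogonal projection of $u_0^g$ in $\HH^1(\Omega)$ onto the functions vanishing on $\omega$, and $\|u_A^g\|^2_{\HH^1}=\langle g,u_A^g\rangle$, we have
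$$
\|u_{A_n}^g\|_{\HH^1}\to\|u_*^g\|_{\HH^1},\qquad \|u_0^g-u_{A_n}^g\|_{\HH^1}\to\|u_0^g-u_*^g\|_{\HH^1}.
$$
Let $\beta\subset A^*$ be a closed disc and $t>0$. By Runge approximation \cite{Lax}, there is $g$ such that $u_0^g\ge t$ on $\beta$, while $u_0^g$ has $\mathcal C^1$ norm at most $1$ on a fixed small neighborhood of $\overline{\omega^*}$. Then $\|u_0^g-u_*^g\|_{\HH^1}\le C$, with $C$ independent of $t$, and $(u_0^g-u^g_{A_n})/t\ge1$ on $\omega_n\cap\beta$. A truncation and a diagonal argument give $z_n\to0$ in $\HH^1(\Omega)$ with $z_n=1$ on $\omega_n\cap\beta$.

Now fix any $g$ and test \eqref{state} with $(1-z_n)\phi$, where $\phi$ is smooth and supported in $\beta$. We find that every weak limit point $u$ of $(u^g_{A_n})$ solves $Lu=0$ in $A^*$. It has the same Cauchy data as $u_*^g$, so $u=u_*^g$ in $A^*$. Since $\|u\|_{\HH^1}\le\|u_*^g\|_{\HH^1}$, it vanishes in $\omega^*$.
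\end{proof}

\subsection{Absorbing media as limits of obstacles}

Let $q\in\LL^\infty(\Omega)$ be nonnegative, nonzero and compactly supported in the interior of $K$. Let $v_q^g$ solve $(L+q)v=0$ in $\Omega$ with $\partial_\nu v=g$ on $\partial\Omega$. We call $q$ an \emph{absorbing twin} of $\omega^*$ for $\MF$ if
$$
v_q^g=u_*^g\quad\text{on }\partial\Omega,\qquad\text{for all }g\in\MF .
$$

\begin{proposition}\label{prop:discs}
Suppose that $\omega^*$ has an absorbing twin $q$ for a finite family $\MF$. There are finite unions of disjoint discs $\omega_n\subset K$ such that, with $A_n=\Omega\setminus\overline{\omega_n}$,
$$
\ML(A_n)\to0,\qquad\MP(\omega_n)\to0,\qquad u^g_{A_n}\to v_q^g\neq u_*^g\ \text{ in }\LL^2(\Omega)\text{ for every }g\ne0 .
$$
In particular, $\MF$ is not stabilizing, and $(A_n)$ is a minimizing sequence of $\ML_\eta$ in $\MA$ for every $\eta\ge0$.
\end{proposition}

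\begin{proof}
We use the construction of Cioranescu and Murat \cite{CM}. For each square $Q$ of a grid of mesh $1/n$, with center $x_Q$ and $q_Q=\int_Qq>0$, take the disc of center $x_Q$ and radius $r_Q=e^{-2\pi/q_Q}/(3n)$. Since $q_Q\le Cn^{-2}$, the total perimeter tends to zero. Let $w_n$ equal $0$ on the discs, $\frac{q_Q}{2\pi}\log(|x-x_Q|/r_Q)$ for $r_Q<|x-x_Q|<1/(3n)$, and $1$ elsewhere. Then $\int|\nabla w_n|^2=\int q$ and $w_n\rightharpoonup1$ in $\HH^1(\Omega)$.

Let $f\in\HH^1(\Omega)$ vanish on $\omega_n$, and let $f_Q$ be its mean on the circle $|x-x_Q|=1/(3n)$. Green's formula and the trace and Poincar\'e inequalities in each square give
$$
\int_\Omega\nabla w_n\cdot\nabla f=\sum_Qq_Qf_Q=\int_\Omega qf+O(n^{-1}\|\nabla f\|_{\LL^2}).
$$
This implies a Poincar\'e inequality uniform in $n$, so $u_n=u^g_{A_n}$ is bounded in $\HH^1(\Omega)$, even for $\kappa=0$. Test \eqref{state} with $w_n\phi$, where $\phi\in\mathcal C^\infty(\overline\Omega)$, and apply the last formula to $f=\phi u_n$. We obtain $u_n\rightharpoonup v_q^g$ in $\HH^1(\Omega)$, hence strongly in $\LL^2(\Omega)$ and $\LL^2(\partial\Omega)$. If $g\ne0$, unique continuation prevents $v_q^g$ from vanishing on $\omega^*$. Finally, $\ML_\eta\ge\eta\MP(\Omega)$ on $\MA$ and $\ML_\eta(A_n)\to\eta\MP(\Omega)$.
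\end{proof}

Each $A_n$ belongs to some $\MA_{\varepsilon_n}$, and it solves the inverse problem exactly for data that converge to the true ones. A twin therefore rules out any modulus of stability that is uniform in $\varepsilon$.

\section{Lower bounds on the number of measurements}\label{sec:lower}

\subsection{Preliminaries on the linearized problem}

Let $g_1,\dots,g_M$ be linearly independent fluxes and let $u=(u_1,\dots,u_M)$ be the vector of true states. Its components are linearly independent on every nonempty open subset of $A^*$. In this subsection and the next one we assume that
\begin{equation}\label{cases}
\kappa=1,\qquad\text{or}\qquad\kappa=0\text{ and }M=2 .
\end{equation}
Let $\Gamma$ be a smooth, relatively open part of $\partial\omega^*$, with unit normal $\bn$ pointing into $A^*$. We denote by $\mathfrak S$ the space of real antisymmetric $M\times M$ matrices. The construction will rest on the following condition.

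\begin{quote}
\textbf{(H)} Let $B$ be a smooth Jordan domain with $\omega^*\Subset B\Subset\Omega$. Let $\varphi:B\setminus\overline{\omega^*}\to\R^M$ solve $L\varphi=0$, be of class $\HH^1$ near $\partial\omega^*$ and vanish on $\partial\omega^*$. If
$$
u\cdot\varphi\ge0\ \text{ in }B\setminus\overline{\omega^*},\qquad\partial_\bn u\cdot\partial_\bn\varphi=0\ \text{ on }\Gamma,
$$
then $\varphi=Su$ for some $S\in\mathfrak S$.
\end{quote}

We identify $\R^2$ with $\C$ and write $\partial,\db$ for the complex derivatives. We first choose the outer boundary of the absorbing medium.

\begin{lemma}\label{lem:span}
The vectors $\db^ku(x)$, $k\ge0$, span $\C^M$ for all $x\in A^*$ outside a countable set.
\end{lemma}

\begin{proof}
Near a given point, taken as the origin, $u(z)=U(z,\bar z)$, where $U(z,w)$ is holomorphic on a bidisc and $4\partial_z\partial_wU=\kappa U$. The property fails at $z_0$ exactly when the functions $U_i(z_0,\cdot)$ are linearly dependent, that is, when all the $M\times M$ minors of $(\partial_w^kU_i(z,0))_{k,i}$ vanish at $z_0$. These minors are holomorphic. Hence the exceptional set is discrete, unless the $U_i$ are linearly dependent over the field $\mathcal M$ of meromorphic functions of $z$. We exclude this possibility.

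If $\kappa=0$ and $M=2$, a relation would make $u_2/u_1$ real and meromorphic, hence constant, which is false. Let $\kappa=1$ and let $\mathcal V$ be the span of the $U_i$ over $\mathcal M$. For $c\in\mathcal M^M$,
\begin{equation}\label{commut}
(4\partial_z\partial_w-1)(c\cdot U)=4\partial_w(c'\cdot U).
\end{equation}
If $w^k=c\cdot U$, this gives $c'\cdot U+w^{k+1}/(4k+4)\in\mathcal M$. So $1\in\mathcal V$ would imply that $\mathcal V$ contains all the powers of $w$, whereas $\mathcal V$ has finite dimension. Therefore $\mathcal V\cap\mathcal M=\{0\}$, and by \eqref{commut} a relation $c\cdot U=0$ implies $c'\cdot U=0$. Take a nontrivial relation with as few nonzero coefficients as possible, one of them equal to $1$. By minimality $c'=0$, which contradicts the linear independence of the $u_i$.
\end{proof}

Among the level curves of the exterior Riemann map of $\omega^*$, we can thus choose a curve $\Sigma$ that avoids the exceptional set and lies as close to $\partial\omega^*$ as we wish. Let $B$ be the domain that it bounds, with $\overline B$ in the interior of $K$, and let $\nu$ be its outer normal. Set
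$$
D=B\setminus\overline{\omega^*},\qquad\tau=\operatorname{dist}(\cdot,\Sigma),\qquad N=\{x\in B,\ \tau(x)<\tau_0\}.
$$
For $\tau_0$ small, $N$ is a smooth annulus whose closure does not meet $\overline{\omega^*}$. By compactness, we may also assume that for some integer $\ell\geq1$,
\begin{equation}\label{rank}
u(x),\db u(x),\dots,\db^{\ell-1}u(x)\ \text{ span }\C^M\text{ for every }x\in\overline N .
\end{equation}
We fix
$$
m=\ell+2,\qquad j=2m-1,\qquad Y=\HH^{j+1/2}(\Sigma)^M,\qquad\|f\|_k=\|\tau^{-k}f\|_{\LL^\infty(N)}.
$$
Source terms and potentials defined on $N$, including $\tau^m$, are extended by zero. The space $\HH^{-k}(N)$ is the dual of $\HH_0^k(N)$.

Let $\MG$ be the Dirichlet Green operator of $L$ in $D$, and set $\MT r=-\partial_\nu\MG r|_\Sigma$. For smooth $\psi$, let $E\psi$ solve $L\varphi=0$ in $D$ with $\varphi=\psi$ on $\Sigma$ and $\varphi=0$ on $\partial\omega^*$. Green's formula reads
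\begin{equation}\label{green}
\langle\MT r,\psi\rangle=\int_Dr\cdot E\psi .
\end{equation}

\begin{lemma}\label{lem:weights}
The following estimates hold.
\begin{enumerate}
\item[(i)] For each integer $k\ge1$, the norms $\|E\psi\|_{\HH^{-k}(N)}$ and $\|\psi\|_{\HH^{-k-1/2}(\Sigma)}$ are equivalent.
\item[(ii)] We have $|E\psi|\le C\tau^{-2m}\|\psi\|_{Y'}$ in $D$, and $\|\MT r\|_Y\le C\|r\|_{2m}$ for $r$ defined on $N$.
\item[(iii)] If $w\in\mathcal C^1(\overline N)$ and $w=\partial_\nu w=0$ on $\Sigma$, then $\|w\|_m\le C(\|Lw\|_m+\|w\|_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{green}, it suffices to show that $\MT:\HH_0^k(N)\to\HH^{k+1/2}(\Sigma)$ is bounded and onto. Boundedness is elliptic regularity. Given $y$, the trace theorem provides $w\in\HH^{k+2}(D)$, vanishing for $\tau>\tau_0/2$, with $w=0$ and $\partial_\nu w=-y$ on $\Sigma$. Its normal derivatives of orders $2,\dots,k+1$ can be prescribed recursively so that $Lw\in\HH_0^k(N)$. Then $y=\MT(Lw)$.

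(ii) Let $\tau(x)\le\tau_0/2$. Take $\chi\ge0$ radial about $x$, of integral one, supported in the disc of radius $\tau(x)/2$, with $\|\chi\|_{\HH^j}\le C\tau(x)^{-j-1}$. The mean value formula for $L$ gives $|E\psi(x)|\le|\int\chi E\psi|$, and (i) gives the bound since $j+1=2m$. The maximum principle extends it to the rest of $D$. The second bound follows from \eqref{green}.

(iii) Normalize $\|Lw\|_m+\|w\|_0=1$, and extend $w$ and $r=Lw$ by zero. The equation $Lw=r$ then holds across $\Sigma$. Thus $w=\mathsf k*r+h$, where $\mathsf k$ is the fundamental solution of $L$ and the derivatives of $h$ are bounded in a fixed neighborhood of $\Sigma$.

Let $x=x_0-\tau\nu(x_0)$ with $x_0\in\Sigma$ and $\tau$ small. The function $w$ vanishes at $x+i\tau\nu(x_0)$ for $i=1,\dots,m$. So, up to sign, $w(x)$ is the $m$-th finite difference of $w$ at $x$ with step $\tau\nu(x_0)$. The contribution of $h$ is $O(\tau^m)$. In the convolution we have $|r(y)|\le|y-x_0|^m$. The region $|y-x_0|\le2m\tau$ contributes $O(\tau^m)$ because $\mathsf k$ is locally integrable. Outside it, the finite difference of $\mathsf k$ is at most $C\tau^m|y-x_0|^{-m}$, and the contribution is again $O(\tau^m)$. Away from $\Sigma$ the bound is trivial.
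\end{proof}

By (i) and (ii), $E$ extends to an injective operator on $Y'$. Its values solve $L\varphi=0$ in $D$, are of class $\HH^1$ near $\partial\omega^*$ and vanish there.

We can now invert the linearized problem. As in Corvino's gluing method \cite{Corvino}, we use the fact that the adjoint system is overdetermined, and we add finitely many parameters to cover the cokernel. Fix a nonzero function $\zeta\in\mathcal C_c^\infty(N)$ with $\zeta\ge0$.

\begin{lemma}\label{lem:inverse}
Assume {\rm(H)}. There is a linear map $y\mapsto(V_y,S_y)$ from $Y$ to $\LL^\infty(N)\times\mathfrak S$ such that
$$
\MT(V_yu+\zeta S_yu)=y,\qquad\|V_y\|_m+|S_y|\le C\|y\|_Y .
$$
\end{lemma}

\begin{proof}
Let $\psi$ be smooth, $\varphi=E\psi$ and $\rho=u\cdot\varphi$. Since $4\partial\db\varphi=\kappa\varphi$, each $\partial^a\db^b\varphi$ is a constant multiple of a derivative of order $|a-b|$. For $0\le k<\ell$, the Leibniz rule therefore gives
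$$
\db^k\partial^\ell\rho=\db^ku\cdot\partial^\ell\varphi+(\text{terms of order at most }\ell-1\text{ in }\varphi).
$$
By \eqref{rank}, this system can be solved for $\partial^\ell\varphi$ with smooth coefficients. Conjugation gives $\db^\ell\varphi$, and the mixed derivatives are of lower order. Hence
$$
\nabla^\ell\varphi=\mathcal D_1\rho+\mathcal D_2\varphi\quad\text{in }N,
$$
where $\mathcal D_1$ and $\mathcal D_2$ are differential operators of orders at most $2\ell-1$ and $\ell-1$, with coefficients in $\mathcal C^\infty(\overline N)$.

Ne\v cas' inequality states that $\|f\|_{\HH^k(N)}\le C(\|\nabla f\|_{\HH^{k-1}(N)}+\|f\|_{\HH^{k-1}(N)})$ for every $k\in\mathbb Z$ (see \cite[Section~2]{AG}). We apply it $\ell$ times. Since $j+\ell=(m+2)+(2\ell-1)$, we obtain
$$
\|\varphi\|_{\HH^{-j}}\le C\big(\|\nabla^\ell\varphi\|_{\HH^{-j-\ell}}+\|\varphi\|_{\HH^{-j-1}}\big)\le C\big(\|\rho\|_{\HH^{-m-2}}+\|\varphi\|_{\HH^{-j-1}}\big).
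$$
By Lemma~\ref{lem:weights}(i), this means that
\begin{equation}\label{apriori}
\|\psi\|_{Y'}\le C\big(\|u\cdot E\psi\|_{\HH^{-m-2}(N)}+\|\psi\|_{\HH^{-j-3/2}(\Sigma)}\big).
\end{equation}

Let $\pi\psi$ be the linear form $S\mapsto\int\zeta Su\cdot E\psi$ on $\mathfrak S$. We claim that
\begin{equation}\label{coercive}
\|\psi\|_{Y'}\le C\big(\|u\cdot E\psi\|_{\HH^{-m-2}(N)}+|\pi\psi|\big).
\end{equation}
Otherwise, the right-hand side tends to zero along a sequence of norm one in $Y'$. By \eqref{apriori} and compact embedding, this sequence has a nonzero weak limit point $\psi$, with $u\cdot E\psi=0$ in $N$ and $\pi\psi=0$. By analyticity $u\cdot E\psi=0$ in $D$, and two normal derivatives give $\partial_\bn u\cdot\partial_\bn E\psi=0$ on $\Gamma$. Condition (H) yields $E\psi=Su$. Then $\pi\psi=0$ implies $\int\zeta|Su|^2=0$, so $S=0$ and $\psi=0$, a contradiction.

For $y\in Y$, the form $(u\cdot E\psi,\pi\psi)\mapsto\langle y,\psi\rangle$ is thus bounded on a subspace of the Hilbert space $\HH^{-m-2}(N)\times\mathfrak S'$. Extend it by zero on the orthogonal complement. It is represented by a pair $(V_y,S_y)\in\HH_0^{m+2}(N)\times\mathfrak S$ that depends linearly and continuously on $y$, and \eqref{green} gives the equation. Finally, the zero extension of $V_y$ belongs to $\HH^{m+2}(\R^2)\subset\mathcal C^m(\R^2)$, so $\|V_y\|_m\le C\|y\|_Y$.
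\end{proof}

\subsection{Construction of an absorbing twin}

The idea is to surround the obstacle with a weak absorption $t\tau^m$ and to cancel most of its effect by moving the boundary. The remaining error is corrected by Lemma~\ref{lem:inverse} without losing the sign. The last step is a fixed point argument in the spirit of \cite{BCN,CHS}. Here there are infinitely many constraints, and the weight $\tau^m$ compensates for the loss of derivatives in Lemma~\ref{lem:inverse}.

\begin{proposition}\label{prop:twin}
Assume \eqref{cases} and {\rm(H)}. Then $\omega^*$ has an absorbing twin for $\{g_1,\dots,g_M\}$, supported in any prescribed neighborhood of $\overline{\omega^*}$.
\end{proposition}

\begin{proof}
Let $\delta\in(0,1)$ be a small number, to be fixed in Step~3.

\medskip
{\it Step 1: cancellation at first order.} Let $W\in\mathcal C_c^\infty(D)$ be nonnegative. Let $X\in\mathcal C_c^\infty(B\setminus\overline N)^2$ vanish near $\partial\omega^*\setminus\Gamma$, and set $\omega_t=(\mathrm I+tX)(\omega^*)$ for small $t\geq0$. Let $\tilde u_t$ solve
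$$
(L+tW)\tilde u_t=0\ \text{ in }B\setminus\overline{\omega_t},\qquad\tilde u_t=u\ \text{ on }\Sigma,\qquad\tilde u_t=0\ \text{ on }\partial\omega_t .
$$
Its shape derivative $u'$ solves $Lu'=-Wu$, with $u'=0$ on $\Sigma$ and $u'=-(X\cdot\bn)\partial_\bn u$ on $\partial\omega^*$ (see \cite[Chapter~5]{HP}). By elliptic regularity near $\Sigma$, we have $\partial_\nu(\tilde u_t-u)=ty_0+o(t)$ in $Y$, with $y_0=\partial_\nu u'$. Green's formula gives
\begin{equation}\label{hadamard}
\langle y_0,\psi\rangle=\int_DW\,u\cdot E\psi+\int_\Gamma(X\cdot\bn)\,\partial_\bn u\cdot\partial_\bn E\psi ,
\end{equation}
first for smooth $\psi$, then for all $\psi\in Y'$ by continuity.

As $(W,X)$ varies, the vectors $y_0$ form a convex cone in $Y$. The function $\MT(\tau^mu)$ is smooth, because $\tau^mu$ is smooth up to $\Sigma$. We claim that $-\MT(\tau^mu)$ lies in the closure of the cone. If not, the Hahn--Banach theorem gives $\psi\in Y'$ that is nonnegative on the cone and satisfies $\langle\MT(\tau^mu),\psi\rangle>0$. By \eqref{hadamard} and (H), $E\psi=Su$ with $S\in\mathfrak S$. Hence $\psi=Su|_\Sigma$ and $\langle\MT(\tau^mu),\psi\rangle=\int_N\tau^mu\cdot Su=0$, a contradiction. We can therefore fix $(W,X)$ such that
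\begin{equation}\label{almost}
\|y_0+\MT(\tau^mu)\|_Y\le\delta .
\end{equation}

\medskip
{\it Step 2: replacing the obstacle by a potential.} Set $p_t=tW+k(t)\mathbf 1_{\omega_t}$, with $k(t)>0$ to be chosen. Let $u_t$ solve $(L+p_t)u_t=0$ in $B$ with $u_t=u$ on $\Sigma$. Let $\MG_t$ be the Dirichlet Green operator of $L+p_t$ in $B$, and $\MT_t=-\partial_\nu\MG_t$.

For fixed $t$, as $k(t)\to\infty$, the function $u_t$ converges to $\tilde u_t$ in $\HH^1(B)$. By compact embedding, $\MG_t$ converges in operator norm on $\LL^2(B)$ to the Green operator of $L+tW$ in $B\setminus\overline{\omega_t}$. A change of variables shows that the latter converges to $\MG$ in operator norm on $\LL^2(N)$ as $t\to0$. In each case, the differences vanish on $\Sigma$ and solve the homogeneous equation in a fixed neighborhood of $\Sigma$. By elliptic regularity, we can thus choose $k(t)$ so large that, as $t\to0$,
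\begin{equation}\label{core}
\partial_\nu(u_t-u)=ty_0+o(t)\ \text{ in }Y,\qquad\|u_t-u\|_0\to0,\qquad\|\MT_t-\MT\|_{\LL^\infty(N)\to Y}\to0 .
\end{equation}
Moreover, the operators $\MG_t$ are uniformly bounded on $\LL^\infty(B)$ by the maximum principle.

\medskip
{\it Step 3: matching the Neumann data.} Let $w:N\to\R^M$ satisfy $\|w\|_m\le\delta$. For $y\in Y$, set
$$
V=t\tau^m+V_y,\qquad r=V(u+w)+\zeta S_yu,\qquad v=u_t-\MG_tr .
$$
Then $v=u$ on $\Sigma$. By Lemma~\ref{lem:inverse}, $\partial_\nu(v-u)=b_w+y+\MK_wy$ on $\Sigma$, where
\begin{align*}
b_w&=\partial_\nu(u_t-u)+t\,\MT_t\big(\tau^m(u+w)\big),\\
\MK_wy&=\MT(V_yw)+(\MT_t-\MT)\big(V_y(u+w)+\zeta S_yu\big).
\end{align*}
The products $\tau^mw$ and $V_yw$ vanish to order $2m$ on $\Sigma$. So Lemma~\ref{lem:weights}(ii), \eqref{almost} and \eqref{core} give, for $t$ small,
$$
t^{-1}\|b_w\|_Y+\|\MK_w\|\le C_0\delta,\qquad t^{-1}\|b_w-b_{\hat w}\|_Y+\|\MK_w-\MK_{\hat w}\|\le C_0\|w-\hat w\|_m ,
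$$
with $C_0$ independent of $\delta$, $W$ and $X$. If $C_0\delta\le1/2$, the equation $y+\MK_wy=-b_w$ has a unique solution, and $\|y\|_Y\le2C_0\delta t$. We fix $\delta$ so small that this also implies $\|V_y\|_m\le t/2$. With this choice of $y$,
$$
V\ge t\tau^m/2\ \text{ in }N,\qquad\partial_\nu v=\partial_\nu u\ \text{ on }\Sigma .
$$
Furthermore $\|r\|_m=O(t)$, and $w\mapsto r$ has Lipschitz constant $O(t)$ for the norm $\|\cdot\|_m$.

\medskip
{\it Step 4: the fixed point.} Set $\mathcal J(w)=(v-u)|_N$. This function has zero Cauchy data on $\Sigma$ and satisfies $L\mathcal J(w)=-r-tWv$ in $N$. Since $W$ vanishes near $\Sigma$, Lemma~\ref{lem:weights}(iii) and \eqref{core} give, uniformly in $w$ and $\hat w$,
$$
\|\mathcal J(w)\|_m=o(1),\qquad\|\mathcal J(w)-\mathcal J(\hat w)\|_m\le Ct\|w-\hat w\|_m .
$$
For $t$ small, $\mathcal J$ is therefore a contraction of the ball $\|w\|_m\le\delta$. At its fixed point, $v=u+w$ in $N$ with $\|w\|_m=o(1)$. With $q=p_t+V\ge0$ and $S=S_y$, we have
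\begin{equation}\label{slack}
(L+q)v=-\zeta Su\quad\text{in }B .
\end{equation}

\medskip
{\it Step 5: conclusion.} Multiply \eqref{slack} by $Sv$ and integrate by parts. Since $S$ is antisymmetric, only the boundary term remains on the left, and
$$
\int_N\zeta\,Su\cdot Sv=\int_\Sigma Sv\cdot\partial_\nu v=\int_\Sigma Su\cdot\partial_\nu u=0 .
$$
The last equality follows from the same computation for $u$ in $D$. By the linear independence of the $u_i$, the left-hand side is at least $(c-o(1))|S|^2$ for some $c>0$. So $S=0$ when $t$ is small. Extend $q$ by zero and $v$ by $u$ to $\Omega\setminus B$. The Cauchy data agree on $\Sigma$, so $(L+q)v=0$ in $\Omega$, and $q$ is a twin supported in $\overline B$.
\end{proof}

\subsection{Non-uniqueness results for the inverse obstacle problem}

It remains to check (H). We say that $\omega^*$ has an \emph{irrational corner} if, near some point of $\partial\omega^*$, the set $A^*$ coincides with a sector of opening $\Theta$ with $\Theta/\pi\notin\mathbb Q$. We can now state the main result.

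\begin{theorem}\label{thm:corner}
Let $\kappa=1$ and suppose that $\omega^*$ has an irrational corner. For every finite family $\MF$ of fluxes, $\omega^*$ has an absorbing twin, supported in any prescribed neighborhood of $\overline{\omega^*}$. In particular, no finite family is stabilizing for $\omega^*$.
\end{theorem}

\begin{proof}
By linearity we may assume that $\MF$ is linearly independent. We prove (H) with $\Gamma$ an open side of the corner. Propositions~\ref{prop:twin} and~\ref{prop:discs} then conclude.

Let $\varphi$ be as in (H) and set $\lambda=\pi/\Theta$. In polar coordinates at the corner, with $\Gamma\subset\{\alpha=0\}$, separation of variables gives, for $r\le r_1$,
$$
u=\sum_{k\ge1}c_kI_{k\lambda}(r)\sin(k\lambda\alpha),\qquad\varphi=\sum_{k\ge1}d_kI_{k\lambda}(r)\sin(k\lambda\alpha).
$$
Here $I_\mu$ is the modified Bessel function, $c_k,d_k\in\R^M$, and $(|c_k|+|d_k|)I_{k\lambda}(r_1)$ is bounded. The condition on $\Gamma$ becomes
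\begin{equation}\label{bessel}
\sum_{k,l\ge1}kl\,(c_k\cdot d_l)\,I_{k\lambda}(r)I_{l\lambda}(r)=0,\qquad0<r<r_1 .
\end{equation}
The series defining $I_\mu$ has positive coefficients, and $I_\mu(r)\le(r/r_1)^\mu I_\mu(r_1)$. So \eqref{bessel} expands into an absolutely convergent series in the powers $r^{n\lambda+2i}$, with $n=k+l$ and $i\ge0$. These exponents tend to infinity, and they are pairwise distinct because $\lambda$ is irrational. Hence every coefficient vanishes.

We compute the coefficients with the product formula \cite[10.32.15]{DLMF}
$$
I_\mu(r)I_{\mu'}(r)=\frac2\pi\int_0^{\pi/2}I_{\mu+\mu'}(2r\cos s)\cos\big((\mu-\mu')s\big)\,ds .
$$
We obtain, for all $n\ge2$ and $i\ge0$,
$$
\int_0^{\pi/2}(\cos s)^{n\lambda+2i}\sum_{k+l=n}kl\,(c_k\cdot d_l)\cos\big((k-l)\lambda s\big)\,ds=0 .
$$
Polynomials in $\cos^2s$ are dense in $\mathcal C([0,\pi/2])$, so the sum vanishes identically. Cosines with distinct nonnegative frequencies are linearly independent, and therefore
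\begin{equation}\label{anti}
c_k\cdot d_l+c_l\cdot d_k=0\qquad\text{for all }k,l\ge1 .
\end{equation}
The vectors $c_k$ span $\R^M$, since the $u_i$ are linearly independent. By \eqref{anti}, a finite relation $\sum x_kc_k=0$ thus implies $\sum x_kd_k=0$. So there is a matrix $S$ with $d_k=Sc_k$ for all $k$, and \eqref{anti} says that it is antisymmetric. Then $\varphi=Su$ near the corner, and everywhere by analyticity.
\end{proof}

For $\kappa=0$ the Bessel functions become pure powers, all the products with the same $k+l$ coincide, and this argument fails. Section~\ref{sec:three} shows that the conclusion fails as well. For two measurements, however, the sign condition in (H) is enough.

\begin{theorem}\label{thm:two}
Let $\kappa\in\{0,1\}$ and let $\omega^*$ be of class $\mathcal C^\infty$. Let $g_1,g_2$ be two fluxes such that $\partial_\bn u_*^{g_1}$ vanishes nowhere on $\partial\omega^*$. Then $\omega^*$ has an absorbing twin for $\{g_1,g_2\}$, and this family is not stabilizing.
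\end{theorem}

\begin{proof}
If $g_2$ is a multiple of $g_1$, we replace it by any flux that is not. We prove (H) with $\Gamma=\partial\omega^*$.

Take as origin a point of $\Gamma$ where $\partial_\bn u_2/\partial_\bn u_1$ is maximal, with coordinates $z=x+iy=re^{i\alpha}$ such that $\bn=(0,1)$ there. A nonzero solution vanishing on $\Gamma$ has a zero of finite order at the origin. This follows from strong unique continuation, after a conformal flattening of $\Gamma$ and an odd reflection. The first term of its Taylor series is harmonic and vanishes for $y=0$, so it equals $c\IM z^k$ with $c\ne0$. Its normal derivative on $\Gamma$ is then equivalent to $ckx^{k-1}$.

Let $\varphi$ be as in (H). The hypotheses and the conclusion of (H) are invariant under $(u,\varphi)\mapsto(Qu,Q^{-\top}\varphi)$ for an invertible matrix $Q$, and under the addition of a multiple of $(-u_2,u_1)$ to $\varphi$. By the choice of the origin, we may thus assume that the leading terms of $u_1$ and $u_2$ are $\IM z$ and $\IM z^k$ with $k\ge3$, and that $\partial_\bn\varphi_2(0)=0$.

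Suppose that $\varphi_2\not\equiv0$. Its leading term is $c\IM z^l$ with $l\ge2$ and $c\ne0$. The condition on $\Gamma$ shows that the leading term of $\varphi_1$ is $-\frac{ckl}{k+l-1}\IM z^{k+l-1}$. Hence, for fixed $\alpha\in(0,\pi)$ and $r\to0$,
$$
u\cdot\varphi=cr^{k+l}\big(h(\alpha)+o(1)\big),\qquad h(\alpha)=\sin k\alpha\,\sin l\alpha-\frac{kl}{k+l-1}\sin\alpha\,\sin(k+l-1)\alpha .
$$
The function $h$ changes sign on $(0,\pi)$. Indeed, if $k\ne l$, it has mean zero, and its coefficient of $\cos(k+l-2)\alpha$ is not zero. If $k=l$, it has positive mean, while at $\alpha=\pi/(k-1)$ it equals $\big(1-\frac{k^2}{2k-1}\big)\sin^2\alpha<0$. This contradicts $u\cdot\varphi\ge0$.

Therefore $\varphi_2\equiv0$. Then $\varphi_1$ has zero Cauchy data on $\Gamma$ and vanishes too.
\end{proof}

\begin{remark}
By Hopf's lemma, the hypothesis holds whenever the voltage $u_*^{g_1}|_{\partial\Omega}$ is nonnegative and nonzero. For an arbitrary prescribed nonzero voltage, it holds when $\omega^*$ is a small disc centered at a point where the solution without obstacle does not vanish. Indeed, points have zero capacity, so the state then has a constant sign on a fixed circle around the disc. Hence no pair of prescribed voltages is stabilizing for all discs.
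\end{remark}

\section{A stability result with three measurements for the Laplacian}\label{sec:three}

\subsection{An energy identity}

From now on $\kappa=0$, and $\ME(f)=\int_\Omega|\nabla f|^2$. We apply a constant voltage $T>0$ on $\partial\Omega$, normalized so that the total current is $2\pi$. Let $G^*$ be the resulting state in $A^*$, let $g=\partial_\nu G^*$ be the measured flux, and let $\theta:\partial\Omega\to\R/2\pi\mathbb Z$ be a primitive of $g$ along the positively oriented boundary. We consider the family
\begin{equation}\label{three}
\MF=\{g,\ g\cos\theta,\ g\sin\theta\}.
\end{equation}
There is a conformal map $\Phi$ from $A^*$ onto the annulus $\{1<|\xi|<e^T\}$ such that $G^*=\log|\Phi|$ and $\Phi=e^{T+i\theta}$ on $\partial\Omega$. The complex harmonic function $v^*=(\Phi-1/\overline\Phi)/2$ vanishes on $\partial\omega^*$ and satisfies
$$
v^*=\sinh T\,e^{i\theta},\qquad\partial_\nu v^*=\cosh T\,ge^{i\theta}\qquad\text{on }\partial\Omega .
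$$
So the three true states are $G^*$ and the real and imaginary parts of $v^*/\cosh T$. The last two Cauchy pairs are explicit in terms of the first one. Adding them to the misfit is a way of using the information that $\omega^*$ is connected.

Let $A\in\MA$ be arbitrary. Let $G$ and $v$ be harmonic in $A$, zero on $\overline\omega$, and equal to $G^*$ and $v^*$ on $\partial\Omega$. They are continuous on $\overline\Omega$, the function $G$ is subharmonic in $\Omega$, and the maximum principle gives $0\le G\le T$ and $|v|\le(\sinh T/T)G$. On $\{G>0\}$ we set
$$
R=\nabla v-v\big(\coth G\,\nabla G+i\nabla^\perp G\big),\qquad\nabla^\perp=(-\partial_2,\partial_1).
$$

The next lemma is an annular counterpart, with a remainder, of Suita's inequality between the Bergman kernel and the logarithmic capacity. That inequality was proved by B\l ocki \cite{Blocki}, and its equality case by Guan and Zhou \cite{GZ}. Our proof uses an exact form similar to the free Lagrangians of Iwaniec and Onninen \cite{IO}.

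\begin{lemma}\label{lem:suita}
There is $c>0$, depending only on $T$, such that for every $A\in\MA$,
$$
c\int_{\{G>0\}}|R|^2\le\big(\ME(v)-\ME(v^*)\big)-\big(\ME(G)-\ME(G^*)\big).
$$
\end{lemma}

\begin{proof}
Set $a(s)=s/\sinh^2s$ and $F(s)=\coth s-a(s)$. One checks that $0<F<1$ on $(0,\infty)$, that $F(0^+)=0$, and that
$$
F'=2(1-F\coth s),\qquad a'=2F\coth s-1-\coth^2s .
$$
On $\{G>0\}$ consider the form
$$
\Xi=F(G)\IM(\bar v\,dv)+a(G)|v|^2\,{*dG},\qquad{*dG}=-\partial_2G\,dx_1+\partial_1G\,dx_2 .
$$
The critical points of $G$ in this set have measure zero. Away from them, write $dv=p_1\,dG+ip_2\,{*dG}$ with complex coefficients. Since $*dG$ is closed,
$$
d\Xi=\big[2F\RE(\bar p_1p_2)+F'\RE(\bar vp_2)+2a\RE(\bar vp_1)+a'|v|^2\big]|\nabla G|^2\,dx .
$$
Set $P_1=p_1-v\coth G$ and $P_2=p_2-v$, so that $|R|^2=(|P_1|^2+|P_2|^2)|\nabla G|^2$. The relations between $F$ and $a$ give
\begin{equation}\label{pointwise}
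|\nabla v|^2\,dx-d\Xi=\big[|P_1|^2+|P_2|^2-2F\RE(\bar P_1P_2)\big]|\nabla G|^2\,dx\ge c|R|^2\,dx,
\end{equation}
with $c=1-\sup_{(0,T]}F>0$.

We integrate \eqref{pointwise} over $\{G>s\}$, where $s$ is a regular value. On $\{G=s\}$ we have $|\Xi|\le Cs(|\nabla v|+|\nabla G|)$. By the coarea formula, $s\mapsto\int_{\{G=s\}}(|\nabla v|+|\nabla G|)$ is integrable on $(0,T)$. So the inner boundary term tends to zero along some sequence $s\to0$. The outer one is
$$
\int_{\partial\Omega}\Xi=2\pi F(T)\sinh^2T+T\int_{\partial\Omega}\partial_\nu G=2\pi(\sinh T\cosh T-T)+\ME(G).
$$
Since $\ME(v^*)=2\pi\sinh T\cosh T$ and $\ME(G^*)=2\pi T$, the lemma follows.
\end{proof}

\subsection{Stability without a priori information on the competitor}

\begin{theorem}\label{thm:three}
Let $\kappa=0$, let $\omega^*$ be a Lipschitz Jordan domain and let $\MF$ be given by \eqref{three}. There are $C,\delta_0>0$, depending only on $\Omega$, $K$ and $\omega^*$, such that for all $\delta\in(0,\delta_0]$ and all $A\in\MA$ with $\ML(A)\le\delta$,
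\begin{equation}\label{rate}
\sum_{h\in\MF}\|u_A^h-u_*^h\|^2_{\HH^1(\Omega)}\le C\,\frac{\log|\log\delta|}{|\log\delta|} .
\end{equation}
In particular, $\MF$ is stabilizing.
\end{theorem}

\begin{proof}
Set $\beta=\sqrt\delta$. No constant below depends on $A$.

\medskip
{\it Step 1: from the misfit to the energies.} Let $h\in\MF$, and let $u^D$ be harmonic in $A$, zero on $\overline\omega$ and equal to $u_*^h$ on $\partial\Omega$. It is uniformly bounded and harmonic in $\Omega\setminus K$, and its trace is smooth, so $|\partial_\nu u^D|\le C$. Green's formula gives
$$
\ME(u^D)-\ME(u_*^h)=\int_{\partial\Omega}\partial_\nu u^D\,(u_*^h-u_A^h),\qquad\ME(u_A^h-u^D)=\int_{\partial\Omega}(h-\partial_\nu u^D)(u_A^h-u_*^h).
$$
Both quantities are $O(\beta)$. It is therefore enough to estimate $\ME(G-G^*)$ and $\ME(v-v^*)$. By Lemma~\ref{lem:suita}, we also have
\begin{equation}\label{small}
|\ME(G)-\ME(G^*)|+|\ME(v)-\ME(v^*)|+\int_{\{G>0\}}|R|^2\le C\beta .
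\end{equation}

\medskip
{\it Step 2: an almost holomorphic map.} On $\{G>0\}$ set $f=v/\sinh G$ and $\rho=|f|$. Then $\nabla f=if\nabla^\perp G+R/\sinh G$. Hence $|\nabla\rho|\le|R|/G$, and $\Psi=e^Gf/\rho$ satisfies $|\db\Psi|\le C|R|/|v|$ wherever $v\ne0$.

For $s>0$, test the equation $\Delta G=0$ with $(G-s)_+(\rho-1)^2$, which vanishes on $\partial\Omega$. This gives
$$
\ME\big((G-s)_+(\rho-1)\big)=\int(G-s)_+^2|\nabla\rho|^2\le C\beta .
$$
By Poincar\'e's inequality in $\Omega$, letting $s\to0$, we get
\begin{equation}\label{modulus}
\int_{\{G>0\}}G^2(\rho-1)^2\le C\beta .
\end{equation}

Where $v\ne0$, define $Z(z)=\Phi^{-1}(\Psi(z))-z$. This function is bounded, vanishes on $\partial\Omega$ and satisfies
\begin{equation}\label{transport}
G(z)=G^*(z+Z(z)).
\end{equation}
Let $\chi$ be a smooth function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For small $t>0$, set $W=\chi(G/t)\chi(2\rho)Z\in\HH_0^1(\Omega)$. We have $|(\Phi^{-1})'(\xi)|\le C/\log|\xi|$, by Cauchy's estimate and the smoothness of $\partial\Omega$. On the support of $W$ we have $G\ge t/2$ and $|v|\ge t/8$. It follows that
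\begin{equation}\label{dbarW}
|\db W|\le Ct^{-1}|\nabla G|\mathbf 1_{\{G<t\}}+Ct^{-2}|R|\mathbf 1_{\{G>0\}} .
\end{equation}

\medskip
{\it Step 3: a Carleman estimate with weight $G$.} For $\phi$ real and smooth and $w\in\mathcal C_c^\infty(\Omega)$, an integration by parts gives the classical inequality \cite{Hormander}
$$
\frac14\int_\Omega\Delta\phi\,|w|^2e^\phi\le\int_\Omega|\db w|^2e^\phi .
$$
Let $\lambda>0$. We apply it to mollifications of $\phi=\lambda G+|z|^2$, which is continuous and satisfies $\Delta\phi\ge4$. By density, we obtain $\int|W|^2e^{\lambda G}\le C\int|\db W|^2e^{\lambda G}$, with $C$ independent of $\lambda$. Choose $\lambda$ such that $e^{\lambda T}=1/\beta$, and let $O=\{G>2t,\ \rho>1/2\}$. By \eqref{small} and \eqref{dbarW},
\begin{equation}\label{Zsmall}
\int_O|Z|^2\le Ct^{-4}e^{-2\lambda t}\big(e^{\lambda t}+\beta e^{\lambda T}\big)\le Ct^{-4}\beta^{t/T}.
\end{equation}

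\medskip
{\it Step 4: smallness on the true obstacle.} Since $\omega^*$ is Lipschitz, $G^*$ is H\"older continuous on $\overline\Omega$, with some exponent $\gamma\in(0,1]$. By \eqref{transport}, $G\le G^*+C|Z|^\gamma$ on $O$. By \eqref{modulus}, the set $\{G>2t\}\setminus O$ has measure at most $C\beta t^{-2}$. For $x\in\overline{\omega^*}$, we apply the sub-mean value inequality to $G$ on the disc of center $x$ and radius $t^{1/\gamma}$, on which $G^*\le Ct$. With \eqref{Zsmall} and H\"older's inequality, we get
$$
G(x)\le Ct+Ct^{-2/\gamma}\Big[\big(t^{-4}\beta^{t/T}\big)^{\gamma/2}+\beta t^{-2}\Big].
$$
Take $t=C_1\log|\log\delta|/|\log\delta|$, so that $\beta^{t/T}=|\log\delta|^{-C_1/(2T)}$. For $C_1$ large and then $\delta_0$ small, we obtain $G+|v|\le Ct$ on $\overline{\omega^*}$.

\medskip
{\it Step 5: conclusion.} Let $(w,w^*)$ be either $(G,G^*)$ or $(v,v^*)$. Then
$$
\ME(w-w^*)=\ME(w)-\ME(w^*)-2\RE\int_{A^*}\nabla\overline{w^*}\cdot\nabla(w-w^*).
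$$
We transport the last integral to the annulus by $\Phi$. There $w^*$ is harmonic and smooth up to the boundary, while $w-w^*$ vanishes on the outer circle and is $O(t)$ on the inner one. The integral is therefore $O(t)$. By \eqref{small}, $\ME(w-w^*)\le C(\beta+t)$, which proves \eqref{rate}.
\end{proof}

In particular, for these three measurements, the convergence of the regularized problems is uniform in the cone parameter. Whenever $A^*\in\MA_\varepsilon$, a minimizer $A$ of $\ML_\eta$ in $\MA_\varepsilon$ satisfies $\ML(A)\le\eta\MP(A^*)$. So, for $\eta$ small, \eqref{rate} holds with $\delta=\eta\MP(A^*)$ and a constant independent of $\varepsilon$.

\begin{remark}
The rate \eqref{rate} is optimal up to the factor $\log|\log\delta|$. Let $\Omega$ be the unit disc, $\omega^*=\{|z|<b\}$ and $\omega_n=\{|z^n-b^n/2|<b^n\}$. Set $\Phi_n(z)=\frac zb\big(1-\frac{b^n}{2z^n}\big)^{1/n}$. The functions $\log|\Phi_n|$ and $(\Phi_n-1/\overline{\Phi_n})/2$ are harmonic in $A_n=\Omega\setminus\overline{\omega_n}$ and vanish on $\partial\omega_n$. Their Cauchy data on $\partial\Omega$ differ from those of $G^*$ and $v^*$ by $O(b^n)$. Hence $\ML(A_n)=O(b^{2n})$ and $\|u^g_{A_n}-\log|\Phi_n|\|_{\HH^1(A_n)}=O(b^n)$. On the other hand, $|\nabla(\log|\Phi_n|-G^*)|\ge\frac14(b/|z|)^n$ for $2^{1/n}b<|z|<1$. So the left-hand side of \eqref{rate} is at least $c/n$ for $n$ large.
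\end{remark}

\begin{thebibliography}{99}

\bibitem{ABRV} G.~Alessandrini, E.~Beretta, E.~Rosset, and S.~Vessella. Optimal stability for inverse elliptic boundary value problems with unknown boundaries. {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 29:755--806, 2000.

\bibitem{AG} C.~Amrouche and V.~Girault. Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. {\em Czechoslovak Math. J.}, 44:109--140, 1994.

\bibitem{Blocki} Z.~B\l ocki. Suita conjecture and the Ohsawa--Takegoshi extension theorem. {\em Invent. Math.}, 193:149--158, 2013.

\bibitem{BCN} A.-S. Bonnet-Ben~Dhia, L.~Chesnel, and S.~A. Nazarov. Non-scattering wavenumbers and far field invisibility for a finite set of incident/scattering directions. {\em Inverse Problems}, 31:045006, 2015.

\bibitem{BDM} G.~Buttazzo and G.~Dal~Maso. Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. {\em Appl. Math. Optim.}, 23:17--49, 1991.

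\bibitem{CDD} F.~Caubet, M.~Dambrine, and J.~Dard\'e. On the penalization by the perimeter in shape optimization applied to Dirichlet inverse obstacle problem. arXiv preprint, April 2024.

\bibitem{CHS} L.~Chesnel, N.~Hyv\"onen, and S.~Staboulis. Construction of invisible conductivity perturbations for the point electrode model in electrical impedance tomography. arXiv:1412.6768.

\bibitem{CM} D.~Cioranescu and F.~Murat. Un terme \'etrange venu d'ailleurs. In {\em Nonlinear Partial Differential Equations and their Applications, Coll\`ege de France Seminar, Vol.~II}. Pitman, 1982.

\bibitem{Corner} Corner nonscattering and sharp material regularity for transparent scatterers. Preprint, arXiv:2612.50652.

\bibitem{Corvino} J.~Corvino. Scalar curvature deformation and a gluing construction for the Einstein constraint equations. {\em Comm. Math. Phys.}, 214:137--189, 2000.

\bibitem{DR} M.~Di~Cristo and L.~Rondi. Examples of exponential instability for elliptic inverse problems. arXiv:math/0303126.

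\bibitem{Gebauer} B.~Gebauer. Localized potentials in electrical impedance tomography. {\em Inverse Probl. Imaging}, 2:251--269, 2008.

\bibitem{GZ} Q.~Guan and X.~Zhou. A solution of an $L^2$ extension problem with an optimal estimate and applications. {\em Ann. of Math.}, 181:1139--1208, 2015.

\bibitem{HP} A.~Henrot and M.~Pierre. {\em Shape Variation and Optimization}. European Mathematical Society, 2018.

\bibitem{Hormander} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. {\em Acta Math.}, 113:89--152, 1965.

\bibitem{IO} T.~Iwaniec and J.~Onninen. $n$-harmonic mappings between annuli: the art of integrating free Lagrangians. {\em Mem. Amer. Math. Soc.}, 218, 2012.

\bibitem{Lax} P.~D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. {\em Comm. Pure Appl. Math.}, 9:747--766, 1956.

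\bibitem{DLMF} {\em NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.

\bibitem{Sverak} V.~\v Sver\'ak. On optimal shape design. {\em J. Math. Pures Appl.}, 72:537--551, 1993.

\end{thebibliography}

\end{document}
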